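# CONVERGENCE OF CALIBRATED RANKING ALGORITHMS BY COUNTING COINS

Claude

*Autonomous unpublished manuscript*

**Abstract** — Magri (2012) showed that an error-driven learner for Optimality Theory converges efficiently if its promotions stay below a certain threshold, and converges inefficiently at the threshold. His analysis rests on a normal form for consistent data, an induction over strata, conic geometry, and numerically solved linear programs. This paper proves his results, with the same error bounds, without any of these tools. An update is read as a payment out of a fixed supply of coins, and one inequality shows that nobody goes into debt. Both convergence theorems then follow because a party that never pays cannot collect more than the supply.

## 1. Introduction

**1.1. The calibration theorem.** An *error-driven ranking algorithm* (EDRA) assigns a number to each of $n$ constraints. When it fails on a piece of data, it lowers $\ell$ offending constraints by 1 and raises $w$ helpful constraints by a *promotion amount* $p$. For $p=0$, the analysis of Tesar and Smolensky (1998; henceforth T&S), adapted by Boersma (1998, 2009), bounds the number of errors by $\frac12n(n-1)$. For $p=1$, as in Boersma's (1997) Gradual Learning Algorithm (GLA), Pater (2008) found data on which the errors never stop. Magri (2012) located the dividing line at $\ell/w$.

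(1) a. Below the threshold, convergence is efficient. In particular, $p=\ell/(w+1)$ yields at most $\frac12n^2(n-1)$ errors from null initial values.

  b. At the threshold $p=\ell/w$, the algorithm still converges.

  c. At the threshold it can need exponentially many errors, and above the threshold it can fail to converge.

Part (1a) is his central Theorem 2, which his appendix extends to arbitrary initial values and to $p=\ell/(w+\delta)$. Part (1b) is his Theorem 3. Part (1c) is supported by computations for $n\le15$ and by an analysis of Pater's example.

**1.2. Summary of the argument.** Section 2 fixes the definitions. Section 3 gives each constraint a purse of coins and adds a bank. It proves (1a), with both extensions, by looking at the bank's balance. Section 4 proves (1b) by looking at one constraint's balance instead. Section 5 and the Appendix prove (1c). No outside result is used.

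**1.3. Relation to earlier work.** The closest earlier proof of (1a) is Magri's own, which Magri (2016) extends to noisy and stochastic learning. My proof streamlines it and tracks the same quantities. Absence of debt is T&S's invariant in shifted coordinates, and the bank's balance is the drop in Magri's sum of ranking values. I claim no priority for checking the invariant one update at a time, which is how I recall T&S's original argument.

What I have not seen elsewhere is the reading of calibration as a conservation law. Its main benefit is that (1b), so far treated by separate methods, follows from the same inequality as (1a). Magri (2012) proves (1b) through conic independence, and Magri (2013) through the convergence theorem for the Perceptron.

Bookkeeping with coins is standard in amortized analysis (Tarjan 1985). The observation that whoever is paid forever must also pay forever is familiar from chip-firing games (Björner, Lovász and Shor 1991).

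## 2. The algorithm

**2.1. Data.** A piece of data is an *elementary ranking condition* (ERC; Prince 2002). It marks each constraint as *winner-preferring* (W), *loser-preferring* (L), or neither. ERCs without an L cause no errors and will be ignored.

The input is a matrix of ERCs, assumed to be *consistent*: under some ranking, the highest marked constraint of every ERC is a winner-preferrer. Number the constraints so that this ranking is $C_1\gg\dots\gg C_n$. I call the highest marked constraint of an ERC its *sponsor*. Let $m\le n-1$ be the largest number of winner-preferrers in an input ERC.

**2.2. Updates.** The learner holds real *ranking values* $\theta_1,\dots,\theta_n$ and receives input ERCs in any order, with repetitions. A loser-preferrer $C_k$ is *undominated* if $\theta_k\ge\theta_h$ for every winner-preferrer $C_h$. Let $\ell$ be the number of undominated loser-preferrers of the current ERC, and $w$ its number of winner-preferrers. If $\ell\ge1$, the learner has made an *error* and applies (2).

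(2) a. Each of the $\ell$ undominated loser-preferrers goes down by 1.

  b. Each of the $w$ winner-preferrers goes up by $p\ge0$.

The amount $p$ may vary from error to error. The EDRA *converges* if every run contains only finitely many errors.

## 3. Calibration yields efficient convergence

Throughout this section, assume that $p\le\ell/w$ at every error.

**3.1. Updates as payments.** Consider the ERC $[\,\mathrm W\ \mathrm L\ \mathrm W\,]$, with null ranking values and $p=\ell/(w+1)$. Give the three constraints $0$, $1$ and $2$ coins, and add an empty bank. In the update, $C_2$ pays one coin, which is split equally among $C_1$, $C_3$ and the bank. The "$+1$" in Magri's denominator is thus the bank's share.

In general, let $\mu$ be the smallest initial ranking value, and define the *purse* of $C_k$ by

$$x_k=\theta_k-\mu+(k-1).\tag{3}$$

The purses start out nonnegative, and the bank's purse $x_0$ starts out empty. The initial supply of coins is

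$$B=\Delta+\tfrac12n(n-1),\qquad\text{where }\Delta=\sum_{k=1}^n(\theta_k^{\rm init}-\mu).\tag{4}$$

At an error, $\ell$ constraints pay one coin each, $w$ constraints collect $p$ each, and the bank collects the remainder $\ell-wp\ge0$. The total therefore stays equal to $B$.

**3.2. Nobody goes into debt.** Suppose that all purses are nonnegative before an error. Let $C_j$ be the sponsor, and let $C_k$ be a constraint that has to pay. Then $\theta_k\ge\theta_j$ because $C_k$ is undominated, and $k\ge j+1$ because $C_j$ is the sponsor. Hence

$$x_k\ge x_j+1\ge1,\tag{5}$$

so $C_k$ can afford its coin. This proves the only fact needed for convergence.

**FACT 1.** *If $p\le\ell/w$ at every error, then the purses $x_0,\dots,x_n$ are always nonnegative and add up to $B$.* ■

**3.3. The bank counts the errors.** Suppose that $p\le\ell/(w+\delta)$ for a fixed $\delta>0$. At each error, the bank collects

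$$\ell-wp\ \ge\ \frac{\ell\,\delta}{w+\delta}\ \ge\ \frac{\delta}{m+\delta}.\tag{6}$$

The bank never pays and never holds more than $B$. This proves the main theorem.

**THEOREM 1.** *Let $\delta>0$, and suppose that $0\le p\le\ell/(w+\delta)$ at every error. On any consistent input and from any initial ranking values, the EDRA makes at most*

$$\frac{m+\delta}{\delta}\Big(\Delta+\tfrac12n(n-1)\Big)\tag{7}$$

*errors. In particular, with $p=\ell/(w+1)$ and null initial values, it makes at most $\frac12n^2(n-1)$ errors.* ■

**3.4. Summary.** The bound (7) contains every version of Magri's Theorem 2. Taking $\Delta=0$ gives his bound for general $\delta$. Taking $\delta=1$ and using $m\le n-1$ gives his bound $n\Delta+\frac12n^2(n-1)$ for arbitrary initial values. For $p=0$, letting $\delta\to\infty$ gives the demotion-only bound $\Delta+\frac12n(n-1)$ as well. The single line (5) does the work of both the block normal form and the induction over strata.

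## 4. Convergence survives at the threshold

When $p=\ell/w$, the bank collects nothing, but a sponsor can take over its role.

**4.1. A sponsor counts the errors.** Suppose that a run contains infinitely many errors. Let $C_j$ be the highest constraint that sponsors infinitely many of them. A constraint pays only at errors sponsored by a higher constraint, so $C_j$ pays only finitely often. Yet it collects $\ell/w\ge1/m$ infinitely often. Its purse eventually exceeds $B$, contradicting Fact 1.

**THEOREM 2.** *The EDRA with $p=\ell/w$ converges on any consistent input, from any initial ranking values.* ■

**4.2. Summary.** Magri's proof confines the ranking vector to a bounded region and then to a finite grid. It goes on to exclude loops by showing that the update vectors are conically independent, with an additional construction for ERCs that have several L's. The proof above needs only boundedness. It also yields an explicit error bound, given in Appendix A.1.

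## 5. Efficiency does not survive at the threshold

**5.1. A test case.** For $n\ge3$, consider the matrix whose $i$th row, for $1\le i\le n-1$, has a W at $C_i$ and an L at $C_{i+1}$. Every row but the last has a further W at $C_n$. For $n=5$, the matrix is

$$\begin{bmatrix}\mathrm W&\mathrm L&&&\mathrm W\\&\mathrm W&\mathrm L&&\mathrm W\\&&\mathrm W&\mathrm L&\mathrm W\\&&&\mathrm W&\mathrm L\end{bmatrix}\tag{8}$$

Reading the rows from the bottom up shows that a ranking vector errs on no row exactly when $\theta_1>\dots>\theta_n$. Call such a vector *correct*. The average of its first $k<n$ values exceeds the overall average. Hence a correct vector with nonnegative sum satisfies

$$\theta_1+\dots+\theta_k>0\qquad(1\le k<n).\tag{9}$$

**5.2. The number of errors doubles with each row.** Start from null values, and let $p$ be the promotion amount on the rows with two W's. Let $A_k$ count the errors made so far on the first $k$ rows, with $A_0=0$. For $k\le n-2$, each of the first $k$ rows promotes exactly one of $C_1,\dots,C_k$, and each of the first $k-1$ rows demotes one of them. Nothing else affects these constraints, so

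$$\theta_1+\dots+\theta_k=pA_k-A_{k-1}\qquad(1\le k\le n-2).\tag{10}$$

At the threshold, $p=\frac12$ and the ranking values always sum to zero. At a correct vector, (9) and (10) therefore give $A_k\ge2A_{k-1}+1$, and so $A_{n-2}\ge2^{n-2}-1$.

**THEOREM 3.** *On the matrix of Subsection 5.1, the EDRA with $p=\ell/w$ and null initial values makes at least $2^{n-2}-1$ errors before it reaches a correct vector, whatever the order of the data.* ■

**5.3. Summary.** The identity (10) replaces the linear programs and covers every $n\ge3$. Appendix A.2 uses it to prove divergence above the threshold. Appendix A.3 applies the same reasoning to Magri's own test matrices.

## 6. Conclusion

A rule with $p\le\ell/w$ moves coins around without creating any, and consistency ensures that every demoted constraint can pay. Below the threshold, a fixed fraction of a coin reaches the bank at each error, which gives the polynomial bound. At the threshold, infinitely many errors would make some sponsor richer than the supply allows.

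## Appendix

The following complements are not used in the proofs of Theorems 1–3.

**A.1. An error bound up to the threshold.** The argument of Section 4 can be made quantitative.

**FACT 2.** *If $0\le p\le\ell/w$ at every error, the EDRA makes at most $\big((m+1)^{n-1}-1\big)B$ errors on consistent input.*

*Proof.* In a finite initial stretch of a run, let $S_j$ count the errors sponsored by $C_1,\dots,C_j$. Thus $S_0=0$, and $S_{n-1}$ counts all errors. By Fact 1, $x_0+x_j$ stays between $0$ and $B$. An error sponsored by $C_j$ adds $\ell-(w-1)p\ge\ell/w\ge1/m$ to this quantity. An error with a higher sponsor removes at most 1, and an error with a lower sponsor removes nothing. Hence
$$\frac{S_j-S_{j-1}}{m}-S_{j-1}\le B,$$
that is, $S_j+B\le(m+1)(S_{j-1}+B)$. Iterating gives the claim. □

**A.2. Divergence above the threshold.** On the matrix of Subsection 5.1, suppose that the promotion amount is a constant $p$ on the rows with two W's and a constant $q$ on the last row. The next fact covers the GLA, where $p=q=1$. It also covers every promotion amount that depends only on $\ell$ and $w$ and exceeds $\ell/w$.

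**FACT 3.** *If $p>\frac12$ and $q\ge1$, then for some $n$ no run from null initial values reaches a correct vector. Feeding the rows cyclically thus causes infinitely many errors.*

*Proof.* Suppose that a correct vector is reached.

Assume first that $p<1$. The ranking values sum to at least $(2p-1)A_{n-2}\ge0$. So (9) and (10) give $A_{k-1}<pA_k$ for $1\le k\le n-2$. It follows that $A_{n-2}>0$ and $\theta_1=pA_1\le p^{n-2}A_{n-2}$. Since the sum is at most $n\theta_1$, we obtain $2p-1\le np^{n-2}$. This is false for large $n$.

Assume now that $p\ge1$, and take $n=5$. Errors on the last row leave $\theta_4+q\theta_5$ unchanged. Therefore
$$\theta_4+q\theta_5=qpA_3-(A_3-A_2)\ \ge\ qpA_2 .$$
Using $q\ge1$ and (10),
$$\frac{\theta_4+q\theta_5}{1+q}\ \ge\ \frac{pA_2}{2}\ \ge\ \frac{\theta_1+\theta_2}{2}.$$
This contradicts $\theta_1>\dots>\theta_5$. □

**A.3. Magri's test matrices.** Row $i$ of Magri's *aggravated Pater's matrix* reads W, L, W, W from column $i$ onward, cut off at column $n$. Again the correct vectors are the strictly decreasing ones. Run the threshold rule from null values to a correct vector, with $n\ge4$. Let $\alpha_i$ count the errors on row $i$, with $\alpha_0=\alpha_{-1}=0$. For $1\le k\le n-3$, (9) gives

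$$0<3(\theta_1+\dots+\theta_k)=\alpha_k-2\alpha_{k-1}-\alpha_{k-2}.\tag{11}$$

As the $\alpha_k$ are integers, induction yields $\alpha_k\ge(1+\sqrt2)^{k-1}$. At least $(1+\sqrt2)^{n-4}$ errors are thus needed. This proves the exponential growth that Magri observed numerically. His last two values, for $n=13$ and $n=15$, have ratio $107{,}920/18{,}495\approx5.835$, close to $(1+\sqrt2)^2\approx5.828$.
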